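# Unique Equilibrium and the Value of Combining Prizes in Contests for a Target Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rank-order contests of Elkind, Ghosh and Goldberg, which offer general prizes together with prizes reserved for a target group. Agents have linear costs and independent private abilities, drawn from continuous distributions with support $[0,1]$. We prove that if the general prizes are not all equal, there is exactly one Bayes–Nash equilibrium, even among mixed and asymmetric profiles. This answers an open question of those authors. If the reserved prizes are not all equal either, we obtain the equilibrium from one scalar differential equation. We also determine exactly which such prize structures can make it discontinuous, in which case the earlier formula fails. Finally, we show that reserved prizes alone never maximize the target group's output. The gain from combining the two kinds of prizes is unbounded in general, and we find its exact supremum for regular target-group distributions.

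## 1 Introduction

Many competitions let some entrants win twice. A junior chess player may take both the open title and the junior title, and a local runner may take both the overall prize and the residents' prize. An organizer who cares about such a group has two instruments. Reserved prizes keep the money within the group, while general prizes expose the group to more competitors.

Elkind, Ghosh and Goldberg [2022], henceforth EGG, model this situation with incomplete information. Their main theorem describes an equilibrium through a differential equation, under the assumption that strategies are symmetric, strictly increasing and almost everywhere differentiable. They leave open whether the equilibrium is unique, and what can be said about optimal contests that use both instruments. We settle the first question and make progress on the second.

### 1.1 Our Contribution

Our results hold for any $n\ge2$ agents with linear costs, and any continuous ability distributions with support $[0,1]$. Densities are not needed.

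- **Existence and uniqueness (Theorem 1).** If the general prizes are not all equal, there is exactly one equilibrium among all strategy profiles. This remains true if the non-target group also has prizes of its own.
- **A corrected formula (Theorems 2 and 3).** In EGG's model, with neither prize sequence constant, the equilibrium is given by a nonsingular scalar initial value problem. The non-target strategy may jump, and then EGG's Theorem 1 fails. We give a necessary and sufficient condition on the prizes for continuity under all distributions. One general prize and one reserved prize violate it whenever $n\ge3$.
- **Design (Theorems 4 and 5).** In EGG's model an optimal contest exists, and it always uses general prizes. Let $\mu$ be the probability that an agent is in the target group. Over regular target-group distributions, the supremum of the ratio between the optimal output and the best output from one kind of prize is
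$$\frac{n\mu-\mu^n}{n\mu-1+(1-\mu)^n}.$$
Without regularity the ratio is unbounded. We do not identify the optimal prize vectors.

### 1.2 Related Work

Moldovanu and Sela [2001] derive the symmetric equilibrium for one population and one prize sequence. Chawla and Hartline [2013] prove uniqueness for anonymous rank-based auctions with i.i.d. values. As EGG observe, this covers contests with only one kind of prize. We borrow Chawla and Hartline's idea of comparing two agents while holding the others fixed. Our types are two-dimensional, however, and one agent could be more aggressive than another in one group and less aggressive in the other. Excluding this is the main step of our proof.

Matching types that produce equal outputs is an idea of Amann and Leininger [1996], who treat two bidders. Ding [2026] solves the two-bidder all-pay auction for general distributions using quantiles and convex analysis, which are also our tools. Parreiras and Rubinchik [2010] show that effort can be discontinuous in single-prize contests with three or more heterogeneous agents.

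Dahm and Esteve-González [2018] show, in a different contest model, that an extra prize for disadvantaged agents can raise total effort. Our upper bound in Theorem 5 uses the virtual values of Myerson [1981] and the extra-bidder argument of Bulow and Klemperer [1996].

## 2 Model and Preliminaries

There are $n\ge2$ agents. Independently, each agent $i$ is in the target group ($g_i=T$) with probability $\mu_T=\mu\in(0,1)$, and in the non-target group ($g_i=N$) with probability $\mu_N=1-\mu$. Her ability $v_i$ is drawn from $F_T=F$ or $F_N=G$ accordingly. Both distribution functions increase continuously and strictly from $0$ to $1$ on $[0,1]$. Knowing only her own group and ability, she chooses an output $x_i\ge0$.

The agent ranked $j$-th overall receives $w_j$. The agent ranked $j$-th within group $g$ receives $\omega^g_j$ in addition. Ties are broken uniformly. Each prize sequence is nonnegative and nonincreasing, and all prizes together sum to at most $1$. An agent's utility is $v_i$ times her total prize, minus $x_i$. In particular, a best response never exceeds $v_i$.

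EGG's model is the case $\omega^N=0$. There we write $\omega=\omega^T$.

### 2.1 Mathematical Preliminaries

Given a group $g$, we denote the other group by $h$. A continuous nondecreasing function *grows* at a point if it is nonconstant on every neighborhood of that point.

Let $p_j(q)=\binom{n-1}{j-1}q^{n-j}(1-q)^{j-1}$ and $W(q)=\sum_jw_jp_j(q)$. For $s\in[0,\mu_g]$, let
$$a_g(s)=F_g^{-1}(s/\mu_g),\qquad V_g(s)=\sum_j\omega_j^g\,p_j(1-\mu_g+s),\qquad \Phi_g(s)=\int_0^sa_g\,dV_g .$$
We have
$$W'(q)=(n-1)\sum_{j<n}(w_j-w_{j+1})\binom{n-2}{j-1}q^{n-1-j}(1-q)^{j-1},$$
so $W'>0$ on $(0,1)$ if $w_1>w_n$. Likewise $V_g'\ge0$, strictly on $(0,\mu_g)$ if $\omega^g_1>\omega^g_n$.

A *path* is a pair of nondecreasing functions $s_g:[0,1]\to[0,\mu_g]$ with $s_T(q)+s_N(q)=q$. Both functions are $1$-Lipschitz. We interpret $s_g(q)$ as the mass of group $g$ in the lowest fraction $q$ of outputs. Given a path, put
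$$q_g(s)=\min\{q:s_g(q)=s\},\qquad P_g(q)=W(q)+V_g(s_g(q)),$$
$$X_g(q)=\int_0^qa_g(s_g)\,dP_g=\int_0^qa_g(s_g)\,dW+\Phi_g(s_g(q)).$$
Finally, let $X=\max(X_T,X_N)$ and $D=X_N-X_T$.

**Definition 1 (Balanced Path).** A path is *balanced* if, for both groups $g$, we have $X_g=X$ wherever $s_g$ grows.

### 2.2 Equilibrium and Objective Function

A strategy assigns a distribution of outputs to each group and ability. Different agents may use different strategies. A profile is a Bayes–Nash equilibrium if every agent's output is almost surely a best response. We identify strategies that agree for almost all types.

In a symmetric pure equilibrium, $\alpha(v)$ and $\beta(v)$ denote the outputs of target and non-target agents. The designer maximizes $J=n\mu\,\mathbb E_{v\sim F}[\alpha(v)]$.

## 3 Equilibrium Analysis

We first prove existence and uniqueness. We then specialize to EGG's model, where we compute the equilibrium and study its continuity.

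### 3.1 General Prizes and Prizes for Each Group

**Theorem 1.** *Let $w_1>w_n$. There is exactly one balanced path. The contest has exactly one Bayes–Nash equilibrium, in which every agent plays*
$$\alpha(v)=X\big(q_T(\mu F(v))\big),\qquad \beta(v)=X\big(q_N((1-\mu)G(v))\big). \tag{1}$$
*The path depends continuously on the prizes and on $a_T,a_N$, in the uniform norm.*

Steps 1 and 2 below construct the equilibrium. Steps 3–6 start from an arbitrary equilibrium and show that it is this one.

*Proof.* **Step 1: There is exactly one balanced path.** Identify a path with $s_T$. Paths then form a compact convex subset of $C[0,1]$. Map each path, with its function $D$, to the set of paths $\tilde s$ minimizing $\int D\,d\tilde s_T$. This integral is jointly continuous in the two paths and affine in $\tilde s$. The correspondence therefore has a closed graph and nonempty convex values. Any such correspondence on a nonempty compact convex subset of a Banach space has a fixed point [Glicksberg, 1952].

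At a fixed point, $s_T'$ minimizes $\int D\phi$ over functions $0\le\phi\le1$ with $\int\phi=\mu$. So there is a $\lambda$ such that, almost everywhere, $s_T'=1$ on $\{D<\lambda\}$ and $s_T'=0$ on $\{D>\lambda\}$. Suppose $\lambda>0$. Until $D$ first reaches $\lambda$ we have $s_N=0$, hence $X_N=0$ and $D\le0$. Thus $D$ never reaches $\lambda$, and $s_N(1)=0$, which is impossible. The case $\lambda<0$ is symmetric. So $\lambda=0$ and the path is balanced.

Now let $s$ and $\tilde s$ be balanced, and let $(q_0,q_1)$ be a maximal interval on which $s_T>\tilde s_T$. The paths agree at both ends. At $q_0$ both $s_T$ and $\tilde s_N$ grow, so $D(q_0)\le0\le\tilde D(q_0)$. At $q_1$ both $s_N$ and $\tilde s_T$ grow, so $D(q_1)\ge0\ge\tilde D(q_1)$. The $\Phi_g$ terms cancel at both ends, which gives
$$0\le\big[D-\tilde D\big]_{q_0}^{q_1}=\int_{q_0}^{q_1}\big(a_N(s_N)-a_N(\tilde s_N)-a_T(s_T)+a_T(\tilde s_T)\big)\,dW<0.$$
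Hence the balanced path is unique.

Balance is equivalent to $\int(X-X_g)\,ds_g=0$ for both $g$. These equations are preserved under uniform limits of paths and data. Compactness and uniqueness then give continuous dependence.

**Step 2: Profile (1) is an equilibrium.** Every interval $(q_0,q_1)$ contains a point $q$ at which some $s_g$ is positive and grows. Then $X(q_1)\ge X_g(q_1)>X_g(q)=X(q)\ge X(q_0)$. So $X$ is strictly increasing.

Under (1), an agent is therefore in group $g$ with output at most $X(q)$ with probability $s_g(q)$. Output $X(q)$ gives a member of $g$ with ability $v$ the utility
$$vP_g(q)-X(q)\le vP_g(0)+\int_0^q\big(v-a_g(s_g)\big)\,dP_g.$$
The right side is maximized at $q=q_g(\mu_gF_g(v))$. Equality holds there, because either $q=0$ or $s_g$ grows at $q$. Outputs above $X(1)$ bring no further prize.

**Step 3: No positive output has positive probability.** Fix any equilibrium. Suppose that, with probability $m>0$, agent $j$ is in group $g$ and produces $x>0$. We may break all ties by one uniformly random priority order.

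Rank the agents other than $j$ among themselves. If agent $i$ has overall rank $k$ and rank $l$ within her group, set
$$\delta_i=w_k-w_{k+1}+\mathbf 1\{g_i=g\}(\omega^g_l-\omega^g_{l+1}).$$
For $0<\varepsilon<x$, let $E_i$ be the event $x-\varepsilon\le x_i\le x$. By dropping to $x-\varepsilon$, agent $j$ loses at most $\sum_{i\ne j}\delta_i\mathbf 1_{E_i}$ in prizes. Since $x$ is optimal for some ability at most $1$,
$$\varepsilon\le\sum_{i\ne j}\mathbb E[\delta_i\mathbf 1_{E_i}]. \tag{2}$$

Now let $i$ deviate to just above $x$ whenever $E_i$ occurs. Her prize never falls. It rises by at least $\delta_i$ if $j$ is in $g$, produces $x$ and has top priority. That event has probability $m/n$ and is independent of $\delta_i\mathbf 1_{E_i}$. The deviation is unprofitable and $v_i\ge x_i$, so
$$\frac mn\,\mathbb E[\delta_i\mathbf 1_{E_i}]\le\mathbb E\Big[\frac{x-x_i}{v_i}\mathbf 1_{E_i}\Big]\le\frac{\varepsilon}{x-\varepsilon}\,\mathbb P[x-\varepsilon\le x_i<x]=o(\varepsilon).$$
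This contradicts (2) as $\varepsilon\to0$.

**Step 4: Best responses.** Let $S_i^g(x)=\mathbb P[g_i=g,\ x_i\le x]$ and $H_i=S_i^T+S_i^N$. These functions are continuous on $[0,\infty)$ by Step 3. They are positive for $x>0$, because $x_i\le v_i$.

Let $R_i^g(x)$ be the expected prize of agent $i$ in group $g$ at output $x$, computed as if she won all ties. It is continuous. It equals her true expected prize for $x>0$ and is at least that prize at $0$. So every best response maximizes $vR_i^g(x)-x$. We drop the indices $i,g$ for the rest of this step.

If $x,x'$ are maximizers for abilities $0<v<v'$, adding the two optimality inequalities gives $(x'-x)(1/v-1/v')\ge0$. Thus the maximizer is unique for all but countably many $v$. We may take the strategy to be a nondecreasing selection $\sigma(v)$ of maximizers. With $\theta(x)=a_g(S(x))$,
$$v<\theta(x)\ \Rightarrow\ \sigma(v)\le x,\qquad v>\theta(x)\ \Rightarrow\ \sigma(v)>x. \tag{3}$$
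Since $\theta$ is continuous, $\theta(\sigma(v))=v$ whenever $\sigma(v)>0$. Taking limits, we obtain:
$$\text{if $S$ grows at $x>0$, then $x$ is a maximizer for ability $\theta(x)$.} \tag{4}$$

For $c\ge1$, let $U(c)=\max_x(R(x)-cx)$. This function is convex, has derivative $-\sigma(1/c)$ almost everywhere, and tends to $R(0)$ as $c\to\infty$. By (3) and Fubini's theorem,
$$U(c)=R(0)+\int_0^\infty\big(1/\theta(y)-c\big)_+\,dy.$$
Define $\bar R(x)=R(0)+\int_0^xdy/\theta(y)$. For $x>0$ and $c=1/\theta(x)$, the last display reads $U(c)=\bar R(x)-cx$. So $\bar R$ is finite, and (4) gives
$$\bar R\ge R,\quad\text{with equality at $0$ and wherever $S$ grows.} \tag{5}$$

**Step 5: The equilibrium is symmetric.** Take two agents, say $1$ and $2$, and set
$$z^g=S_1^g-S_2^g,\qquad y^g=R_2^g-R_1^g,\qquad Y^g=\bar R_2^g-\bar R_1^g.$$
Conditioning on agents $3,\dots,n$ gives
$$y^g=\pi\,(z^T+z^N)+r^gz^g. \tag{6}$$
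Here $\pi(x)=\mathbb E[w_{L+1}-w_{L+2}]\in[0,1]$, where $L$ counts those agents with output above $x$. The coefficient $r^g\ge0$ is defined in the same way from $\omega^g$, counting only members of $g$.

Let $Q=\prod_{i\ge3}H_i$, which is nondecreasing. On $(0,\infty)$,
$$\frac\pi Q=\sum_{A\subseteq\{3,\dots,n\}}(w_{|A|+1}-w_{|A|+2})\prod_{i\in A}\frac{1-H_i}{H_i}\quad\text{is nonincreasing.} \tag{7}$$
The definition of $\bar R$ and (5) give three further facts.

- **(a)** For $x>0$, the derivative of $Y^g$ has the sign of $z^g$.
- **(b)** If $x=0$, or if $z^g<z^g(x)$ just to the left of $x$, then $Y^g(x)\ge y^g(x)$. In the second case this holds because $S_1^g$ grows at $x$.
- **(c)** If $z^g>z^g(x)$ just to the left of $x>0$, then $Y^g(x)\le y^g(x)$, because $S_2^g$ grows at $x$.

A *run* of $z^g$ is a connected component $I$ of $\{x\ge0:z^g(x)\ne0\}$. Its right end $u$ satisfies $u\le1$ and $z^g(u)=0$. Call the run *covered* if, throughout $I\cup\{u\}$, the function $z^h$ has the strict sign that $z^g$ has on $I$.

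*Claim. On an uncovered run $I$ of $z^g$, we have $z^gY^g<0$.*

Exchanging the agents if necessary, assume $z^g>0$ on $I$. By (a), it suffices to show $Y^g(u)\le0$. Suppose not. Then (c) and (6) give
$$0<Y^g(u)\le\pi(u)z^h(u). \tag{8}$$
So $u$ lies in a positive run $I'$ of $z^h$, with right end $u'>u$. This run is uncovered, since $z^g(u)=0$.

As $I$ is uncovered, $z^h\le0$ somewhere in $I$. Hence the left end $l$ of $I'$ lies in $I$, and $z^h(l)=0$. Let $\xi$ be the first point of $(l,u]$ at which $z^h(\xi)=z^h(u)$. Note that $z^g(\xi)\ge0$. Using (a), (b) and (6)–(8) in turn,
$$Y^h(u')>Y^h(\xi)\ge y^h(\xi)\ge\pi(\xi)z^h(u)\ge\frac{Q(\xi)}{Q(u)}Y^g(u)>0. \tag{9}$$

We can therefore repeat the argument with $I'$, and continue indefinitely. This produces runs $I_1,I_2,\dots$ of alternating groups, right ends $u_1<u_2<\cdots$, and positive points $\xi_k\in I_{k+1}$. Let $m_k>0$ be the value at $u_k$ of the function $Y$ for the group of $I_k$.

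The runs $I_k$ and $I_{k+2}$ belong to the same function, so $\xi_{k+1}>u_k$. Then (9) gives $m_{k+1}Q(\xi_{k+1})\ge m_kQ(\xi_k)$. Consequently $m_k\ge m_1Q(\xi_1)>0$ for all $k$. On the other hand, the $u_k$ converge to a common zero of $z^T$ and $z^N$, so (8) forces $m_k\to0$. This contradiction proves the claim.

Suppose now that some run exists. Then an uncovered run exists, because the right end of a covered run lies in an uncovered run of the other group. Define the height of a run of $z^g$ as the maximum of $|z^g|$ on it. By uniform continuity, only finitely many runs exceed any given positive height.

Choose an uncovered run of greatest height $K$. We may assume it is a positive run of $z^g$. Let $x$ be its first point with $z^g(x)=K$. By (b) and the claim, $y^g(x)\le Y^g(x)<0$. By (6), $z^h(x)<-K$. The run of $z^h$ through $x$ is uncovered, since $z^g(x)>0$, and its height exceeds $K$. This is a contradiction.

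Hence $z^T=z^N=0$. By (3), all agents use the same strategy.

**Step 6: The equilibrium is (1).** Drop the agent index. If $H(0)>0$, all agents tie at $0$ with positive probability. Since $w_1>w_n$, every positive ability would then prefer a slightly higher output. So $H(0)=0$.

Suppose $H$ is constant at a level below $1$ on a maximal interval $[x,x']$ with $x<x'$. Some $S^g$ grows at $x'$, so (5) gives $\bar R^g(x')=R^g(x')=R^g(x)\le\bar R^g(x)$. This is impossible, as $\bar R^g$ is strictly increasing.

Thus $H$ has a continuous inverse $H^{-1}$ on $[0,1]$. The functions $s_g=S^g\circ H^{-1}$ form a path, and $P_g=R^g\circ H^{-1}$.

The convex function $v\mapsto\max_x(vR^g(x)-x)$ vanishes at $0$ and has derivative $R^g(\sigma(v))$ almost everywhere. By (3) and Fubini's theorem, it equals
$$vP_g(0)+\int_0^1\big(v-a_g(s_g)\big)_+\,dP_g.$$
At $v=a_g(s_g(q))$ this is $vP_g(q)-X_g(q)$, whereas output $H^{-1}(q)$ yields $vP_g(q)-H^{-1}(q)$. So $H^{-1}\ge X_g$, and by (4) equality holds wherever $s_g$ grows. At every point one of $s_T,s_N$ grows. Therefore $H^{-1}=X$ and the path is balanced. Finally, (3) gives (1) for almost all abilities. ∎

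### 3.2 General and Target-Group Prizes

From now on $\omega^N=0$. We write $s,t,a,b,V,\Phi$ for $s_T,s_N,a_T,a_N,V_T,\Phi_T$.

Let $I_q=[\max(0,q-\mu),\min(q,1-\mu)]$. For $t\in I_q$, define
$$\Lambda(q,t)=\min_{q\le r\le t+\mu}\Big\{\Phi(r-t)-\int_q^r\big(b(t)-a(u-t)\big)\,dW(u)\Big\}.$$
If $\omega_1>\omega_n$, raising $t$ enlarges the range of $r$ and strictly lowers the expression in braces. So $\Lambda(q,\cdot)$ is strictly decreasing, and it is continuous. Let $\tau(q,z)$ be the point of $I_q$ at which $\Lambda(q,\cdot)$ is closest to $z$. Note that $\tau$ depends only on the primitives of the contest.

**Theorem 2.** *Let $\omega^N=0$, $w_1>w_n$ and $\omega_1>\omega_n$. The problem*
$$Z'(q)=\big[b(\tau(q,Z(q)))-a\big(q-\tau(q,Z(q))\big)\big]\,W'(q),\qquad Z(0)=0, \tag{10}$$
*has exactly one continuously differentiable solution on $[0,1]$. The unique equilibrium is (1), with*
$$t(q)=\tau(q,Z(q)),\qquad s(q)=q-t(q),\qquad X(q)=\int_0^qa(s)\,dW+\Phi(s(q)).$$

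*Proof.* We first show that a path is balanced if and only if
$$D\le0\text{ everywhere, and }D=0\text{ wherever $t$ grows.} \tag{11}$$
Condition (11) clearly implies balance. Conversely, take a balanced path and a component of $\{D>0\}$. There $s$ is constant and $D'=(b(t)-a(s))W'$. The factor $b(t)-a(s)$ is increasing. It is positive somewhere, because $D$ vanishes at the left end. From that point on $D$ increases, so the component extends to $1$. But then $s=\mu$ on it, and the factor is $b(t)-1\le0$. So $D\le0$, which gives (11) and $X=X_T$.

For the balanced path, set $Z(q)=\int_0^q(b(t)-a(s))\,dW$, so that $D=Z-\Phi(s)$. Fix $q$ and put $t_0=t(q)$. Since $t\ge t_0$ beyond $q$, every $r\in[q,t_0+\mu]$ satisfies
$$0\ge D(r)\ge Z(q)+\int_q^r\big(b(t_0)-a(u-t_0)\big)\,dW(u)-\Phi(r-t_0).$$
Thus $Z(q)\le\Lambda(q,t_0)$. If $t_0<1-\mu$, both inequalities in the display are equalities at the last $r$ with $t(r)=t_0$, so $Z(q)=\Lambda(q,t_0)$. If $t_0=1-\mu$, then $t_0$ is the right end of $I_q$. In both cases $t_0=\tau(q,Z(q))$, so $Z$ solves (10).

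The right side of (10) is nonincreasing in $Z$. The squared difference of two solutions is therefore nonincreasing, and so it is zero. ∎

On an interval where $t$ is strictly increasing, $D=0$. Differentiating gives, almost everywhere,
$$a(s)V'(s)\,s'=\big(b(t)-a(s)\big)W'. \tag{12}$$
For smooth strategies, the substitution $v=b(t)$, $k(v)=a(s)$ turns (12) into EGG's differential equation. However, (12) may demand $s'>1$, which no path can satisfy. The non-target group then skips an interval of outputs. The minimum in $\Lambda$ locates these intervals, much as ironing does in [Myerson, 1981].

**Example 1.** Let $n=50$ and $\mu=1/2$, and let $F=G$ be uniform. Award only first prizes, with $\omega_1=2^{-48}w_1>0$. If $\beta$ were continuous, $t$ would be strictly increasing on $(0,1/2)$. There (12) would read
$$s'=\Big(\frac ts-1\Big)\Big(\frac{4q}{1+2s}\Big)^{48}.$$
Hence $(s^2)'\le2q(4q)^{48}$, which gives $s(1/4)\le0.05$. At $q=0.32$ we then have $s\le0.12$ and $t\ge0.2$. The right side of the display is at least $\frac23(32/31)^{48}>1$ at that point, and so exceeds $1$ nearby. This contradicts $s'\le1$, so $\beta$ jumps.

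EGG's Theorem 1 expresses $\beta$ as an indefinite integral, which is continuous. By uniqueness, that theorem fails in this instance.

### 3.3 When the Equilibrium Is Continuous

The extreme parameters in Example 1 serve only to keep the distributions uniform and the calculation short. To describe the general situation, let $\kappa(s,t)=V'(s)/W'(s+t)$.

**Theorem 3.** *Fix $n$, $\mu$ and prizes as in Theorem 2. The strategy $\alpha$ is always continuous. The strategy $\beta$ is continuous for all $F,G$ if and only if $\kappa(\cdot,t)$ is nondecreasing on $(0,\mu)$ for every $t\in(0,1-\mu)$. If this condition fails, $\beta$ has an interior jump for some $F,G$ with smooth positive densities.*

*Proof.* If $s$ were constant on an interval, (11) would give $b(t)=a(s)$ there. This is impossible, since $t$ would be strictly increasing. So $\alpha$ is continuous.

The strategy $\beta$ jumps exactly when $t$ is constant, at a level below $1-\mu$, on a maximal interval $[q_0,q_1]$ with $q_0<q_1$. In that case $D(q_0)=D(q_1)=0$. The level is positive, since otherwise $D(q_1)=-X_T(q_1)<0$.

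**Sufficiency.** On such an interval,
$$D'=a(s)\,W'\cdot\big(b(t)/a(s)-1-\kappa(s,t)\big).$$
Under the condition, the last factor is strictly decreasing. As $D(q_0)=D(q_1)$, it is positive near $q_0$. So $D>0$ there, contradicting (11).

**Necessity.** We choose a path and then build distributions that balance it. Take $t^*\in(0,1-\mu)$ and $0<s_0<s_1<\bar s<\mu$ with $\partial_s\kappa(s,t^*)<0$ on $[s_0,s_1]$.

Choose a $C^2$ function $\gamma$ on $[0,\bar s]$ with $\gamma(0)=0$ and $\gamma(\bar s)=1-\mu$, such that $\gamma=t^*$ on $[s_0,s_1]$ and $\gamma'>0$ elsewhere. Extend it by $1-\mu$ on $[\bar s,\mu]$. Along the path $t=\gamma(s)$,
$$\frac{dD}{ds}=(1+\gamma')\,W'(s+\gamma)\,\big(b(\gamma)-am\big),\qquad\text{where } m(s)=1+\frac{\kappa(s,\gamma(s))}{1+\gamma'(s)}.$$

On $[s_0,s_1]$, let $e(s)=(s-s_0)^2(s_1-s)^2$ and
$$a(s)=\frac{c}{m(s)}\Big(1+\frac{\varepsilon e'(s)}{W'(s+t^*)}\Big),\qquad c>0.$$
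For small $\varepsilon>0$ this function is positive and strictly increasing. It satisfies $am=c$ at both ends.

Extend $a$ continuously to $(0,s_0]$ and $[s_1,\bar s]$ by $(\log a)'=|(\log m)'|+1/s$. On these intervals $a$ and $am$ are strictly increasing, and both tend to $0$ at $0$. Define $b(\gamma(s))=a(s)m(s)$ there, and choose $c$ so that $b(1-\mu)=1$. Then $D=0$ on these two intervals, and $D=-c\varepsilon e$ on $[s_0,s_1]$.

It remains to define $a$ beyond $\bar s$. We have $1/(1+\kappa(\bar s,1-\mu))<a(\bar s)<1$. For $s\in[\bar s,\mu)$, put
$$M(s)=\max\Big\{a(\bar s),\ \max_{\bar s\le u\le s}\frac1{1+\kappa(u,1-\mu)}\Big\},\qquad a(s)=1-(1-M(s))\frac{\mu-s}{\mu-\bar s}.$$
Then $a$ increases continuously and strictly to $1$. Since $a\ge M$, we have $dD/ds\le0$ on this interval. So (11) holds, and the path is balanced for the distributions with quantile functions $a,b$.

At some $q$ we now have $D(q)<0$ and $0<t(q)<1-\mu$. Replace $a$ and $b$ by their Bernstein polynomials of high degree. These have the same endpoint values and positive derivatives. By continuous dependence in Theorem 1, the strict inequalities at $q$ persist. So $t$ is constant near $q$, and $\beta$ has an interior jump. ∎

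For $n=2$, the function $\kappa$ is constant and there are no jumps. With one prize of each kind,
$$\kappa(s,t)=\frac{\omega_1}{w_1}\Big(\frac{1-\mu+s}{s+t}\Big)^{n-2}.$$
The condition then fails for every $n\ge3$, every $\mu$, and all positive values of the two prizes.

## 4 Designing Prizes to Incentivize the Target Group

We remain in EGG's model. If $w_1=w_n$, we use the equilibrium from their Theorem 3, namely $\alpha(v)=\Phi(\mu F(v))$ and $\beta=0$.

Let $\rho(s)=(\mu-s)a(s)$. When $w_1>w_n$, Theorem 1 gives $J=n\int X_T\,ds$. Integrating by parts,
$$J=n\int_0^1\rho(s(q))\,dW(q)+n\int_0^\mu\rho\,dV. \tag{13}$$
This also holds when $w_1=w_n$, with the first term equal to zero.

Let $J^*$ be the supremum of $J$ under the unit budget. Let $J_G$ be the supremum with only general prizes, and $J_S$ the supremum with only target-specific prizes.

With a single prize sequence $(c_j)$, the eligible agents are ranked by ability. The equilibrium output at ability $v$ is $\sum_{j<n}(c_j-c_{j+1})\mathbb E[A_j\mathbf 1\{A_j<v\}]$, where $A_j$ is the $j$-th highest ability of an eligible rival, as in EGG's Theorems 2 and 3. Here and below, missing order statistics count as $0$. Summing over target agents,
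$$J=\sum_{j<n}(c_j-c_{j+1})\,\mathbb E[K_j\,v_{(j+1)}], \tag{14}$$
where $v_{(j+1)}$ is the $(j+1)$-th highest eligible ability and $K_j\le j$ counts the target agents above it. Since $\sum_{j<n}j(c_j-c_{j+1})\le1$, this recovers EGG's result that $J_S$ is attained by one prize:
$$J_S=\mathbb E[\text{second-highest target ability}]=n\int_0^\mu\rho(s)\,d(1-\mu+s)^{n-1}. \tag{15}$$

### 4.1 Group-Specific Prizes Alone Are Never Optimal

**Theorem 4.** *In EGG's model, the supremum $J^*$ is attained, and $J^*>J_S$. In particular, if $J_S\ge J_G$, every optimal contest uses both kinds of prizes.*

*Proof.* By Theorem 1, expression (13) is continuous in the prizes where $w_1>w_n$. It is also continuous where $w_1=w_n$, because its first term lies between $0$ and $n(w_1-w_n)$. The feasible set is compact, so $J^*$ is attained.

Award only $w_1=\varepsilon$ and $\omega_1=1-\varepsilon$. Let $\underline s(q)=(q-1+\mu)_+$, so that $\underline s\le s$. By (13) and (15),
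$$\frac{J-J_S}{n\varepsilon}=\int_0^1\big(\rho(s(q))-\rho(\underline s(q))\big)\,dq^{n-1}. \tag{16}$$
Let $\bar q=q_N(1-\mu)$ and $\bar s=s(\bar q)$. The integrand vanishes beyond $\bar q$. Since $D(\bar q)=0$, we have $\Phi(\bar s)\le X_N(\bar q)\le\varepsilon$. Hence $\bar s\to0$ as $\varepsilon\to0$.

On $[1-\mu,\bar q]$ the integrand is at least $-\bar s\,a(\underline s)$. This interval therefore contributes at least
$$-\frac{\bar s\,\Phi(\bar s)}{1-\varepsilon}\ge-\frac{\bar s\,\varepsilon}{1-\varepsilon}=-o(\varepsilon).$$

On $[0,1-\mu]$ the integrand is $\rho(s)\ge0$. At $q_0=(1-\mu)/2$, condition (11) gives
$$a(s(q_0))\ge X_T(q_0)\ge X_N(q_0)\ge\varepsilon\int_0^{q_0}b\big((q-\bar s)_+\big)\,dq^{n-1}\ge c\varepsilon$$
for a constant $c>0$ and all small $\varepsilon$. So the integrand is at least $(\mu-\bar s)c\varepsilon$ on $[q_0,1-\mu]$. Thus (16) is positive for small $\varepsilon$. ∎

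### 4.2 The Gain from Using Both Kinds of Prizes

Call $F$ *regular* if its revenue curve $\rho$ is concave. When $F$ has a positive density, this is the usual condition that virtual values are nondecreasing.

**Theorem 5.** *Fix $n\ge2$ and $\mu\in(0,1)$. In EGG's model,*
$$\sup_{F\text{ regular},\ G}\ \frac{J^*}{\max(J_S,J_G)}=\frac{n\mu-\mu^n}{n\mu-1+(1-\mu)^n},\qquad\quad \sup_{F,\ G}\ \frac{J^*}{\max(J_S,J_G)}=\infty.$$

*Proof.* **Upper bound.** Let $F$ be regular. It suffices to consider $w_1>w_n$. The virtual value $\varphi=-\rho'$ is nondecreasing and integrable. It has mean zero, because $\rho(0)=\rho(\mu)=0$. Integrating (13) by parts,
$$J=n\int_0^\mu\varphi(s)P_T(q_T(s))\,ds=\mathbb E\Big[\sum_{i:\,g_i=T}\varphi_i\cdot(\text{prize of }i)\Big],$$
where $\varphi_i=\varphi(\mu F(v_i))$.

Let $K\sim\mathrm{Bin}(n,\mu)$ be the number of target agents. Let $e_k$ be the expected maximum of $k$ independent virtual values, with $e_0=e_1=0$. The same integration applied to (15) gives $J_S=\mathbb E[e_K]$.

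Condition on $K=k$. For $1\le k<n$, the expected sum is at most $\mathbb E\max(0,\varphi_1,\dots,\varphi_k)$, which is at most $e_{k+1}$ by Jensen's inequality. For $k=n$, the target agents share a fixed total prize, so the expected sum is at most $e_n$. With $d_k=e_{k+1}-e_k$, we get
$$J-J_S\le\sum_{k=1}^{n-1}\mathbb P[K=k]\,d_k,\qquad J_S=\sum_{k=1}^{n-1}\mathbb P[K>k]\,d_k.$$

The sequence $d_k=\mathbb E(\varphi_{k+1}-\max_{i\le k}\varphi_i)_+$ is nonincreasing. The sequence $\mathbb P[K=k]/\mathbb P[K>k]$ is increasing, because $\mathbb P[K=k+1]/\mathbb P[K=k]$ is decreasing. Chebyshev's sum inequality with weights $\mathbb P[K>k]$ now gives
$$\frac{J-J_S}{J_S}\le\frac{\sum_{k=1}^{n-1}\mathbb P[K=k]}{\sum_{k=1}^{n-1}\mathbb P[K>k]}=\frac{1-\mu^n-(1-\mu)^n}{n\mu-1+(1-\mu)^n}.$$
Adding $1$ yields the upper bound.

**Lower bounds.** We make the non-target agents slightly abler than the best target agents, and let a small reserved prize reverse this order.

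Fix $k\ge1$ and $\eta\in(0,\mu)$, and put $s^*=\mu-\eta$. Let $\rho_0(s)=\eta(s/s^*)^k$ on $[0,s^*]$ and $\rho_0(s)=\mu-s$ on $[s^*,\mu]$. Then $a_0=\rho_0/(\mu-s)$ rises strictly from $0$ to $1$ on $[0,s^*]$ and equals $1$ afterwards. For $\varepsilon\in(0,1)$, define $F$ by
$$a(s)=(1-\varepsilon^2)a_0(s)+\varepsilon^2s/\mu.$$
This distribution is regular when $k=1$.

Let $G(v)=v^m$. Take $m\ge1/\varepsilon$ so large that, with probability at least $1-\varepsilon$, every non-target agent is abler than every target agent. On this event, $K_jv_{(j+1)}$ is at most $j$ times the second-highest target ability. So (14) and (15) give $J_G\le J_S+\varepsilon$.

Now award only $w_1=1-\varepsilon$ and $\omega_1=\varepsilon$. Fix a small $\delta>0$, and let $q_1=q_N(\delta)$ and $\bar q=q_N(1-\mu)$. By (11), $D(q_1)=D(\bar q)=0$. We claim that, for all small $\varepsilon$,
$$s(q_1)>s^*-2\delta\qquad\text{and}\qquad s(\bar q)<s^*+\delta.$$
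If the first inequality failed, then, since $b(\delta)\to1$ and $a_0(s^*-\delta)<1$,
$$D(q_1+\delta)\ge(1-\varepsilon)\,\delta^{n-1}\big(b(\delta)-a(s^*-\delta)\big)-\varepsilon>0,$$
contradicting (11). If the second failed, then, since $a\ge1-\varepsilon^2$ beyond $s^*$, we would get the contradiction
$$0\le D(\bar q)-D(q_T(s^*))\le\varepsilon^2-(1-\varepsilon^2)\,\varepsilon\,\delta^{n-1}<0.$$

As $\delta$ is arbitrary, $s(q)$ converges to $\hat s(q)=\max\{\min(q,s^*),\,q-1+\mu\}$ when $\varepsilon\to0$. By (13) and (15),
$$\frac{J}{\max(J_S,J_G)}\longrightarrow\frac{\int_0^1\rho_0(\hat s(q))\,dq^{n-1}}{\int_0^\mu\rho_0(s)\,d(1-\mu+s)^{n-1}}.$$
Divide both integrals by $\eta$ and let $\eta\to0$. Since $0\le\rho_0/\eta\le1$, the ratio tends to
$$\frac{1-\mu^{n-1}+\int_0^\mu(q/\mu)^k\,dq^{n-1}}{\int_0^\mu(s/\mu)^k\,d(1-\mu+s)^{n-1}}.$$
For $k=1$, the numerator is $1-\mu^{n-1}/n$ and the denominator is $1-(1-(1-\mu)^n)/(n\mu)$. This matches the upper bound. As $k\to\infty$, the denominator tends to $0$ while the numerator stays above $1-\mu^{n-1}$. ∎

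For regular $F$, the gain is thus a factor $1+O(1/(n\mu))$ when the expected number of target agents is large. For fixed $n$ and $\mu\to0$, its supremum grows like $2/((n-1)\mu)$.

## 5 Conclusion

In the two-group model studied here, a contest whose general prizes are not all equal has a unique equilibrium. That equilibrium is symmetric and pure, but it need not be continuous. A designer who values only the target group should always leave some prize money open to everyone. Combining the two kinds of prizes can help greatly when target agents are rare or their ability distribution is irregular.

Finding the optimal prize vectors for given $F$ and $G$ remains open. So does uniqueness with three or more groups, since Steps 1 and 5 of our proof rely on there being only two.
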